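\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{appendix}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdiv}{\mathrm{D}_f}
\newcommand{\pre}{\mathsf{pre|A}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Disc}{\mathsf{Disc}}
\newcommand{\Gap}{\mathsf{Gap}}

\title{\LARGE\bf Sharp Comparison of Pre and Post Processing\\ for Fairness in Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

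\begin{document}
\maketitle

\begin{abstract}
We compare two ways of making a fixed randomized classifier fair: processing its input, and processing the label it outputs. For two labels and two groups, Khodadadian, Ghassami and Kiyavash showed that a pre-processor can replace any post-processor if the classifier outputs each label with certainty on some input. We remove this hypothesis and determine the exact worst-case cost of the replacement, for any number $k$ of labels, any number of groups, and any $f$-divergence measure of equalized odds. For proper classifiers with error at most $\eps$, the cost in error probability is $\bar\eps-\bar\eps^2/((k-1)(1-\bar\eps))$, where $\bar\eps=\min\{\eps,1-1/\sqrt{k},1/2\}$. For binary labels it never exceeds $3-2\sqrt2$, and we find its worst-case value for every individual classifier. We then extend strict improvement from one operating point to the trade-off curve. With two groups and under the certainty hypothesis, every post-processor whose output is not a function of the group is strictly outperformed, unless the classifier is a Bayes rule for a nontrivial cost matrix in one of the groups. A quantitative version holds for any number of groups and requires only approximate certainty.
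\end{abstract}

\section{Introduction}

A classifier that is already in use may make errors at different rates in different demographic groups. When retraining is not an option, the disparity can be reduced by a module placed in front of the classifier or behind it. A \emph{pre-processor} sees the features, but can influence the decision only through the classifier. A \emph{post-processor} controls the decision, but sees only the predicted label and the group. Each has an ability that the other lacks, and a designer needs to know which gives the better trade-off between fairness and accuracy.

Khodadadian, Ghassami and Kiyavash \cite{KGK} formulated both designs as convex programs and compared them for two labels and two groups. Their comparison has two parts. The \emph{substitution result} \cite[Prop.~3]{KGK} says that every post-processor can be reproduced by a pre-processor exactly when each label is output with probability one on some input. The \emph{improvement result} \cite[Prop.~4]{KGK} concerns the most accurate post-processor. Its proof constructs a pre-processor that is both fairer and more accurate, under assumptions that include an ordering of the true and false positive rates of the two groups.

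Two questions remain. The certainty hypothesis fails for every logistic or softmax classifier that samples its output on a finite feature space. For such classifiers, how far behind can pre-processing fall? Moreover, the most accurate post-processor in the improvement result is the one that does nothing. Can the post-processors that actually reduce discrimination be strictly outperformed as well? In this paper we answer the first question exactly, and the second under a mild condition.

Other work compares post-processing with a freely chosen classifier. Hardt, Price and Srebro \cite{HPS} introduced equalized odds and described the rates reachable by post-processing a binary prediction. Woodworth et al.\ \cite{WGOS} gave examples in which this is far from optimal. For binary labels and exact fairness, Tang and Zhang \cite{TZ} showed that post-processing amounts to in-processing with additional constraints, so that it is never better. Wang et al.\ \cite{WHGC} characterized the confusion matrices of all classifiers through Blackwell's comparison of experiments. Post-processing becomes optimal when it is given Bayes-optimal scores instead of labels \cite{HPS,XZ,ZJCD}. In none of these comparisons does the competitor have to pass through a fixed noisy classifier, which is the restriction that allows post-processing to win.

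On the information-theoretic side, Nasser \cite[Prop.~1]{Nasser} showed that the channels obtainable from a given channel by randomizing its input are those whose rows lie in the convex hull of its rows. Our construction combines this observation with the device of \cite{KGK}, which steers the classifier through designated inputs. The resulting bound resembles the nearest neighbor inequality of Cover and Hart \cite{CH}: a second round of noise at most doubles the error, less a quadratic correction. The correction is different here, and their inequality is not used.

We make the following contributions.
\begin{itemize}
\item We determine the largest possible advantage of post-processing over pre-processing for proper classifiers, as a function of the number of labels and of a bound on the classifier's error (Proposition~\ref{prop:main}).
\item We determine this advantage for every fixed binary classifier. For any number of labels we bound it by $\delta/(1+\delta)$, where $\delta$ measures the failure of the certainty hypothesis, and we characterize when it vanishes (Proposition~\ref{prop:fixed}).
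\item We show that a pre-processor can act like a post-processor that is told the true label with an explicit probability $t$. This lowers every distortion and every $f$-discrimination by the factor $1-t$ (Proposition~\ref{prop:oracle}).
\item We prove strict improvement along the trade-off curve, for any number of labels and with no ordering of the groups (Proposition~\ref{prop:strict}). We also show that one inequality stated in the improvement result of \cite{KGK} can fail (Remark~\ref{rem:correction}).
\end{itemize}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:design} describes what the two processors can achieve. Section~\ref{sec:comparison} contains the main results, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Model Description}\label{sec:model}

We use the model of \cite{KGK}, with arbitrarily many labels and groups. An individual has features $X$ in a finite set $\X$, a label $Y\in\Y=\{0,\dots,k-1\}$, and a group $A\in\{0,\dots,m-1\}$, where $k,m\ge2$. The joint law $P$ is known, and $\Pr(Y=y,A=a)>0$ for all $y,a$. We write $p_y=\Pr(Y=y)$. The classifier is a channel $W$ from $\X$ to $\Y$, and its output on input $X$ is $\hat Y_O$.

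The \emph{confusion matrix} of a prediction $\hat Y$ in group $a$ has entries $M^a_{yz}=\Pr(\hat Y=z\mid Y=y,A=a)$. The confusion matrix of $\hat Y_O$ is denoted by $C^a$. For any matrix $M$, we write $M_y$ for its $y$th row, and $\ee_y$ is the $y$th row of the identity matrix $I$. Stochastic matrices have rows summing to one.

\subsection{Accuracy Measure}
The distortion of $\hat Y$ is $\E[d(Y,\hat Y)]$, where $d(y,y)=0$ for all $y$. Except in Proposition~\ref{prop:oracle}, which allows any $d$, we take $d(y,z)=1$ for $y\ne z$, as in the proof of \cite[Prop.~4]{KGK}. The distortion is then the error probability. We put $\eps_O=\Pr(\hat Y_O\ne Y)$.

\subsection{Discrimination Measures}
A prediction satisfies \emph{equalized odds} \cite{HPS} if $M^a$ does not depend on $a$. We measure violations by
\[
\Delta_f(\hat Y)=\max_{a,a'}\ \sum_y p_y\,\fdiv\big(M^a_y\,\|\,M^{a'}_y\big),
\]
where the maximum is over pairs $a<a'$, and $\fdiv$ is any $f$-divergence that vanishes only on pairs of equal distributions. For $m=2$ this is the measure of \cite{KGK}. We write $\Delta_{TV}$ when the divergence is total variation, that is, half the $\ell_1$ distance.

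We use four standard properties of $f$-divergences \cite{AS,CS}. They are jointly convex and lower semicontinuous. They do not increase when the same channel is applied to both arguments. Finally, each of them takes a single value, possibly infinite, on all pairs with disjoint supports.

\section{Designing Data Processors}\label{sec:design}

\subsection{Pre-processor}
A pre-processor is a channel $P_{\tilde X|X,A}$ with values in $\X$. The classifier is applied to $\tilde X$ and returns $\hat Y_F$, whose error is $\eps_F$. The trade-off function is
\[
\Disc^{\pre}_f(W,D)=\min_{P_{\tilde X|X,A}}\big\{\Delta_f(\hat Y_F):\ \eps_F\le D\big\},
\]
with value $+\infty$ if the constraint cannot be met. Given $(X,A)$, the law of $\hat Y_F$ lies in
\[
K=\operatorname{conv}\{W(\cdot|x):x\in\X\}.
\]

\begin{defn}
The \emph{defect} of $W$ is $\delta=\max_z\delta_z$, where $\delta_z=1-\max_xW(z|x)$.
\end{defn}

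The certainty hypothesis of \cite{KGK} is the condition $\delta=0$.

\subsection{Post-processor}
A post-processor is a family of $k\times k$ stochastic matrices $Q^a$. In group $a$ it turns $\hat Y_O=w$ into $\hat Y_P=z$ with probability $Q^a_{wz}$. Its confusion matrices are $C^aQ^a$, and its error is $\eps_P$. The trade-off function is
\[
\Disc^{\post}_f(W,D)=\min_{(Q^a)}\big\{\Delta_f(\hat Y_P):\ \eps_P\le D\big\}.
\]
For either method, $D_{\min}$ denotes the least attainable error, and $D_{\max}$ the least error attainable with exact equalized odds.

\subsection{Properties of Fair Data Processing}
Let $\R_a$ be the set of confusion matrices in group $a$ of all channels from $\X$ to $\Y$. This set is compact and convex, and it is closed under right multiplication by stochastic matrices. In particular it contains $C^aQ^a$.

Our pre-processors first compute a label $z$, and then feed the classifier a random input whose law depends only on $z$.

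\begin{lem}\label{lem:relay}
Let $M^a\in\R_a$ for every $a$, and let $N$ be a $k\times k$ matrix whose rows lie in $K$. Then some pre-processor has confusion matrices $M^aN$. For every $f$, its discrimination is at most that of the family $(M^a)$. If $\delta=0$, one may take $N=I$.
\end{lem}
The proof is in Appendix~\ref{app:basic}.

Strict improvement requires that the classifier leave some information unused. For a matrix $E$ with zero row sums, let $\|E\|=\max_y\frac12\sum_z|E_{yz}|$.

\begin{defn}
The \emph{slack} of $W$ under $P$ is the largest $r\ge0$ such that $C^a+E\in\R_a$ for every $a$ and every $E$ with zero row sums and $\|E\|\le r$.
\end{defn}

Every entry of $C^a$ is at least $r$, because matrices in $\R_a$ are nonnegative. In particular $r\le1/2$. Call a cost matrix $L\in\mathbb{R}^{k\times k}$ \emph{nontrivial} if at least one of its rows is not constant.

\begin{lem}\label{lem:slack}
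(a) We have $r=0$ if and only if, for some group $a$ and some nontrivial $L$, the classifier $W$ minimizes $\E[L_{Y\hat Y}\mid A=a]$ among all channels from $\X$ to $\Y$.

(b) Suppose that in each group $a$, the vectors $(P_{X|Y,A}(x|y,a))_{y\in\Y}$ span $\mathbb{R}^k$ as $x$ ranges over the inputs at which $W(\cdot|x)$ has full support. Then $r>0$.
\end{lem}
The proof is in Appendix~\ref{app:basic}.

For binary labels, the condition in (b) asks only that each group contain two inputs, with different posterior probabilities of $Y=1$, on which the classifier is not certain. Part (a) also covers deterministic classifiers.

The next lemma shows that slack survives post-processing. This is not automatic, since $Q$ may be singular and then flattens every neighborhood of $C^a$.

\begin{lem}\label{lem:ball}
Let $Q$ be a stochastic matrix, $S$ the set of its nonzero columns, and $\rho_S=\min_{z\in S}\max_wQ_{wz}$. Let $B$ have zero row sums, vanish outside the columns in $S$, and satisfy $\|B\|\le r\rho_S/5$. Then $C^aQ+B\in\R_a$ for every $a$.
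\end{lem}
The proof is in Appendix~\ref{app:ball}.

\section{Comparison of Pre and Post Processing Methods}\label{sec:comparison}

\subsection{The Cost of Substitution}
We measure the advantage of post-processing by the horizontal shift needed to bring one trade-off curve below the other:
\[
\Gap_f(P,W)=\inf\big\{g\ge0:\ \Disc^{\pre}_f(W,D+g)\le\Disc^{\post}_f(W,D)\ \text{ for all }D\big\}.
\]
For $k=m=2$, the substitution result gives $\Gap_f=0$ when $\delta=0$. With no assumption at all, the gap can be arbitrarily close to one: take a classifier that always outputs a very rare label. We exclude such classifiers as follows.

\begin{defn}\label{def:proper}
Put $J^a_{yw}=\Pr(Y=y,\hat Y_O=w,A=a)$. The classifier is \emph{proper} under $P$ if $J^a_{ww}\ge J^a_{yw}$ for all $a$ and all $y\ne w$. It is \emph{strictly proper} if these inequalities are strict.
\end{defn}

In words, the predicted label is a most likely label given the prediction and the group. Equivalently, no post-processor has error below $\eps_O$. The definition in \cite[Def.~2]{KGK}, for $k=2$, is stronger: it requires both diagonal entries of $J^a$ to exceed both off-diagonal entries.

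For $\eps\in[0,1]$ define
\begin{equation}\label{eq:Gamma}
\Gamma_k(\eps)=\bar\eps-\frac{\bar\eps^{\,2}}{(k-1)(1-\bar\eps)},\qquad
\bar\eps=\min\Big\{\eps,\ 1-\frac1{\sqrt k},\ \frac12\Big\}.
\end{equation}

\begin{prop}\label{prop:main}
Let $k,m\ge2$.
\begin{enumerate}[(a)]
\item If $W$ is proper, then for every post-processor there is a pre-processor such that
\[
\eps_F\le\eps_P+\Gamma_k(\eps_O)\qquad\text{and}\qquad\Delta_f(\hat Y_F)\le\Delta_f(\hat Y_P)\ \text{ for all }f.
\]
\item For every $f$ and every $\eps\in(0,1]$,
\[
\sup\big\{\Gap_f(P,W):\ W\text{ is proper under }P,\ \eps_O\le\eps\big\}=\Gamma_k(\eps),
\]
where the supremum ranges over all finite feature spaces. It is unchanged if $W$ must be strictly proper or, when $k=2$, proper in the sense of \cite{KGK}.
\end{enumerate}
In particular, the supremum over all proper classifiers is
\[
\Gamma_k(1)=\begin{cases}\dfrac{\sqrt k-1}{\sqrt k+1},&k\le4,\\[3mm]\dfrac{k-2}{2(k-1)},&k\ge4.\end{cases}
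\]
\end{prop}
The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

For $k=2,3,4$ the constants are $3-2\sqrt2$, $2-\sqrt3$ and $1/3$. The pre-processor in (a) needs no optimization. It simulates the classifier and the post-processor to obtain a label $z$, and then gives the classifier the features of a fresh individual drawn from $P_{X|Y=z}$. The lower bound in (b) is approached at exact equalized odds, by populations with a small group whose features carry almost no information about the label.

\begin{rem}
The output of this pre-processor is the simulated $\hat Y_P$ passed through one fixed channel. Hence (a) holds for every discrimination measure that obeys the data processing inequality, including $f$-divergence measures of demographic parity. The pre-processor uses $A$ only if the post-processor does.
\end{rem}

We next fix the classifier and take the worst case over populations only.

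\begin{prop}\label{prop:fixed}
Fix $W$, $f$ and $m\ge2$. Let $G(W)$ be the supremum of $\Gap_f(P,W)$ over all laws $P$ under which $W$ is proper.
\begin{enumerate}[(a)]
\item If $k=2$ and $\delta'=\min\{\delta_0,\delta_1\}$, then
\[
G(W)=\frac{\delta\,(1-\delta-\delta')}{1+\delta-\delta'}.
\]
\item For every $k$ we have $G(W)\le\delta/(1+\delta)$. For every $k$ and every $\delta\in[0,1]$, some classifier with defect $\delta$ has
$G(W)\ge\frac{\delta}{1+\delta}\big(1-\frac{\delta}{k-1}\big)$.
\item If $W$ is strictly proper under at least one law, then $G(W)=0$ if and only if $\delta=0$.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:fixed}.

The necessity part of the substitution result shows that, when $\delta>0$, some post-processor cannot be copied. That leaves open whether it could always be beaten instead. Part (c) rules this out.

\subsection{Strict Improvement}
We now turn to the gain from pre-processing. Properness is not assumed in this subsection unless it is stated. For a post-processor, put
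\[
\rho=\min_{a,z}\ \max_wQ^a_{wz}.
\]

\begin{prop}\label{prop:oracle}
Let $k,m\ge2$ and $\delta<1/2$. Consider a post-processor for which
\[
t=\frac{r\rho}{5}-\frac{\delta}{1-2\delta}\ \ge\ 0.
\]
Then some pre-processor has confusion matrices $(1-t)\,C^aQ^a+tI$ in all groups. For every distortion function $d$ and every $f$, it satisfies
\[
\E[d(Y,\hat Y_F)]=(1-t)\,\E[d(Y,\hat Y_P)],\qquad\Delta_f(\hat Y_F)\le(1-t)\,\Delta_f(\hat Y_P).
\]
\end{prop}
The proof is in Appendix~\ref{app:oracle}.

These are the confusion matrices of a system that outputs the true label with probability $t$, and $\hat Y_P$ otherwise. If $\delta=0$, the proposition applies to every post-processor. It also gives strict improvement for classifiers that are never certain, provided that the defect is small compared with $r\rho$. The parameter $\rho$ is close to one for every post-processor that is accurate and fair:
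\begin{equation}\label{eq:rho}
\rho\ \ge\ 1-\frac{\eps_P+\Delta_{TV}(\hat Y_P)}{\min_yp_y}.
\end{equation}
The order $r\rho$ cannot be improved. For all $r\in(0,1/4]$ and $\rho\in(0,1]$ there is a binary instance with $\delta=0$ in which the matrices $(1-t)C^aQ^a+tI$ are unattainable for $4r\rho<t\le1$. Both claims are verified in Appendix~\ref{app:oracle}.

When $\delta=0$, we can also handle post-processors that never use some of the labels. Let $D_A=1-\sum_a\max_y\Pr(Y=y,A=a)$ be the error of the best guess of $Y$ from $A$ alone.

\begin{prop}\label{prop:strict}
Let $k\ge2$, $m=2$, $\delta=0$ and $r>0$. For every post-processor whose output is not almost surely a function of $A$, there are a pre-processor and an $\eta>0$ such that
\[
\eps_F<\eps_P\qquad\text{and}\qquad\Delta_f(\hat Y_F)\le(1-\eta)\,\Delta_f(\hat Y_P)\ \text{ for all }f.
\]
Consequently:
\begin{enumerate}[(a)]
\item $\Disc^{\pre}_f(W,D)<\Disc^{\post}_f(W,D)$ for every $D<D_A$ at which the right side is positive and finite;
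\item $D^{\pre}_{\min}<D^{\post}_{\min}$ if $W$ is proper;
\item $D^{\pre}_{\max}<D^{\post}_{\max}$, unless a constant is optimal among the post-processors satisfying equalized odds.
\end{enumerate}
For $m>2$, the first assertion holds for those of these post-processors that output some common label with positive probability in all groups, and (b) and (c) hold as stated.
\end{prop}
The proof is in Appendix~\ref{app:strict}.

\begin{rem}
Slack in only one group is not enough. Let $A$ and $Y$ be independent uniform bits and $X=(A,U)$. In group $0$, let $U$ be $Y$ flipped with probability $1/4$, and let $W$ output $U$. In group $1$, let $U=Y$, and let $W$ flip $U$ with probability $1/4$. Then $\delta=0$, and $W$ satisfies equalized odds with error $1/4$. Any prediction satisfying equalized odds has the same error in both groups, and in group $0$ this error is at least $1/4$.
\end{rem}

\begin{rem}\label{rem:correction}
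The hypotheses of Proposition~\ref{prop:strict} neither imply nor follow from those of the improvement result, and its conclusion compares the two curves at the same $D$. The arXiv version of \cite[Prop.~4]{KGK} instead states an inequality between their left endpoints,
\[
\Disc^{\pre}_f\big(W,D^{\pre}_{\min}\big)<\Disc^{\post}_f\big(W,D^{\post}_{\min}\big).
\]
Appendix~\ref{app:counter} gives a counterexample. The pre-processor constructed in that proof is not affected. The problem lies in the last step, which passes from that pre-processor to the most accurate one, although the trade-off function can grow as $D$ decreases.
\end{rem}

\section{Conclusion}\label{sec:con}
We found the exact worst-case advantage of post-processing over pre-processing for proper classifiers, with any number of labels and groups and without a certainty hypothesis. We also showed that the information a classifier leaves unused can be converted into a simultaneous gain in accuracy and fairness. Two questions are not settled here: the exact value of $G(W)$ for a fixed classifier with three or more labels, and whether the common label in Proposition~\ref{prop:strict} is needed when there are three or more groups.

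\begin{thebibliography}{11}

\bibitem{KGK} S.~Khodadadian, A.~Ghassami, and N.~Kiyavash, ``Impact of data processing on fairness in supervised learning,'' in \emph{IEEE International Symposium on Information Theory}, 2021. Numbering follows arXiv:2102.01867.

\bibitem{HPS} M.~Hardt, E.~Price, and N.~Srebro, ``Equality of opportunity in supervised learning,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{WGOS} B.~Woodworth, S.~Gunasekar, M.~I. Ohannessian, and N.~Srebro, ``Learning non-discriminatory predictors,'' in \emph{Conference on Learning Theory}, 2017.

\bibitem{TZ} Z.~Tang and K.~Zhang, ``Attainability and optimality: The equalized odds fairness revisited,'' in \emph{Conference on Causal Learning and Reasoning}, 2022. arXiv:2202.11853.

\bibitem{WHGC} H.~Wang, L.~He, R.~Gao, and F.~P. Calmon, ``Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions,'' in \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2301.11781.

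\bibitem{XZ} R.~Xian and H.~Zhao, ``A unified post-processing framework for group fairness in classification,'' arXiv:2405.04025, 2024.

\bibitem{ZJCD} X.~Zeng, K.~Jiang, G.~Cheng, and E.~Dobriban, ``Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing,'' arXiv:2402.02817, 2024.

\bibitem{Nasser} R.~Nasser, ``On the input-degradedness and input-equivalence between channels,'' arXiv:1702.00727, 2017.

\bibitem{CH} T.~M. Cover and P.~E. Hart, ``Nearest neighbor pattern classification,'' \emph{IEEE Transactions on Information Theory}, vol.~13, no.~1, pp. 21--27, 1967.

\bibitem{AS} S.~M. Ali and S.~D. Silvey, ``A general class of coefficients of divergence of one distribution from another,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~28, pp. 131--142, 1966.

\bibitem{CS} I.~Csisz\'ar and P.~C. Shields, ``Information theory and statistics: A tutorial,'' \emph{Foundations and Trends in Communications and Information Theory}, vol.~1, no.~4, pp. 417--528, 2004.

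\end{thebibliography}

\newpage
\appendix
\appendixpage

\section{Proofs of Lemmas \ref{lem:relay} and \ref{lem:slack}}\label{app:basic}

\textbf{Lemma \ref{lem:relay}:}
Let $h^a$ be a channel with confusion matrix $M^a$ in group $a$. Since $N_z\in K$, there is a law $\mu_z$ on $\X$ with $N_z=\sum_x\mu_z(x)W(\cdot|x)$. The pre-processor
\[
P_{\tilde X|X,A}(\tilde x|x,a)=\sum_zh^a(z|x)\,\mu_z(\tilde x)
\]
has confusion matrices $M^aN$. The data processing inequality gives $\fdiv(M^a_yN\|M^{a'}_yN)\le\fdiv(M^a_y\|M^{a'}_y)$. If $\delta=0$, every $\ee_z$ lies in $K$. \qed

\medskip\noindent
\textbf{Lemma \ref{lem:slack}:}
(a) Regard $\R_a$ as a convex subset of the affine space of matrices with unit row sums. We have $r=0$ exactly when some $C^a$ is not an interior point of $\R_a$. By the supporting hyperplane theorem, this happens exactly when $C^a$ minimizes over $\R_a$ a linear functional that is not constant on the affine space. Since $P_{Y|A}(y|a)>0$, every linear functional can be written as $M\mapsto\sum_{y,z}P_{Y|A}(y|a)L_{yz}M_{yz}$. It is nonconstant on the affine space exactly when $L$ is nontrivial.

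(b) Suppose that $W$ minimizes the expected cost for $L$ in group $a$. At an input $x$ where $W(\cdot|x)$ has full support, all labels must have the same conditional cost:
\[
\sum_yP_{X|Y,A}(x|y,a)\,P_{Y|A}(y|a)\,(L_{yz}-L_{yz'})=0\qquad\text{for all }z,z'.
\]
The spanning assumption gives $L_{yz}=L_{yz'}$ for all $y,z,z'$. Thus $L$ is trivial, and (a) gives $r>0$. \qed

\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}

We perturb $C^a$ and $Q$ with the same random signs. Their correlation supplies the directions that $Q$ flattens.

Write $C=C^a$ and $\tau=r\rho_S/5$. A zero-sum vector supported on $S$ with $\ell_1$ norm at most $2\tau$ is a convex combination of the vectors $\tau(\ee_z-\ee_{z'})$, $z,z'\in S$. Since $\R_a$ is convex, we may therefore assume that
\[
B_y=\tau\big(\ee_{z(y)}-\ee_{z'(y)}\big),\qquad z(y),z'(y)\in S,
\]
for every $y$. For each $z\in S$, choose $w_z$ with $Q_{w_zz}\ge\rho_S$, choose any $w'_z\ne w_z$, and put $v_z=\ee_{w_z}-\ee_{w'_z}$. Let $(\xi_z)_{z\in S}$ be independent uniform signs.

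First define
\[
Q^\xi=Q+\frac{\rho_S}2\sum_{z\in S}\xi_z\,\ee_{w_z}^{\top}\big(\ee_z-Q_{w_z}\big).
\]
With $S_w=\{z\in S:w_z=w\}$, its $w$th row is
\[
\Big(1-\frac{\rho_S}2\sum_{z\in S_w}\xi_z\Big)Q_w+\frac{\rho_S}2\sum_{z\in S_w}\xi_z\ee_z.
\]
This row sums to one. Since $|S_w|\rho_S\le\sum_{z\in S_w}Q_{wz}\le1$, the coefficient of $Q_w$ is at least $1/2$. So an entry in a column $z\in S_w$ is at least $\rho_S/2-\rho_S/2=0$, and the other entries are nonnegative too. Hence $Q^\xi$ is stochastic.

Next define $E^\xi$ row by row. With $z=z(y)$ and $z'=z'(y)$, let
\[
E^\xi_y=\frac{2r}5\big(\xi_zv_z-\xi_{z'}v_{z'}\big)+\tau\big(\ee_{w_z}-\ee_{w_{z'}}\big).
\]
The row sums are zero, and $\|E^\xi\|\le4r/5+\tau\le r$. Therefore $C+E^\xi\in\R_a$, and so $(C+E^\xi)Q^\xi\in\R_a$. By convexity, $\R_a$ also contains
\[
\E\big[(C+E^\xi)Q^\xi\big]=CQ+\E[E^\xi]\,Q+\E\big[E^\xi(Q^\xi-Q)\big].
\]
Row $y$ of the second term is $\tau(Q_{w_z}-Q_{w_{z'}})$. The signs are orthonormal and $v_z\ee_{w_z}^\top=1$, so row $y$ of the third term is
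\[
\frac{2r}5\cdot\frac{\rho_S}2\Big[(\ee_z-Q_{w_z})-(\ee_{z'}-Q_{w_{z'}})\Big].
\]
The two rows add up to $\tau(\ee_z-\ee_{z'})=B_y$. \qed

\section{Proof of Proposition \ref{prop:main}: Upper Bound}\label{app:upper}

Apply Lemma~\ref{lem:relay} with $M^a=C^aQ^a$ and a matrix $N$ with rows in $K$. Discrimination does not increase, and the error increases by
\begin{equation}\label{eq:loss}
\ell(N):=\eps_F-\eps_P=\sum_{a,w,z}Q^a_{wz}\Big[J^a_{zw}-\sum_yN_{zy}J^a_{yw}\Big].
\end{equation}
Properness gives $1-\eps_P=\sum_{a,w,z}Q^a_{wz}J^a_{zw}\le\sum_{a,w}J^a_{ww}=1-\eps_O$. Applying this also to constant post-processors, we obtain
\begin{equation}\label{eq:proper}
\eps_P\ge\eps_O,\qquad p_y\le1-\eps_O\quad\text{for all }y.
\end{equation}
In this appendix we choose
\[
N_{zw}=\Pr(\hat Y_O=w\mid Y=z),\qquad b_z=1-N_{zz}.
\]
The rows of $N$ lie in $K$. Moreover $\sum_aJ^a_{zw}=p_zN_{zw}$ and $\sum_zp_zb_z=\eps_O$.

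Let $g_k(s)=s-s^2/((k-1)(1-s))$. Its derivative is $(k-(1-s)^{-2})/(k-1)$, so $g_k$ increases up to $1-1/\sqrt k$ and decreases afterwards. Hence $\Gamma_k(\eps)$ is the maximum of $g_k$ on $[0,\min\{\eps,1/2\}]$, and it is nondecreasing in $\eps$. Substituting $1-1/\sqrt k$ and $1/2$ into $g_k$ gives the stated values of $\Gamma_k(1)$. It suffices to prove $\ell(N)\le\Gamma_k(\eps_O)$. This is part (a), and applying it to an optimal post-processor at each $D$ gives the upper bound in (b).

\medskip\noindent
\textbf{Two labels:}
For any binary channel $N'$ that flips $z$ with probability $c_z$, the increase in error is
\begin{equation}\label{eq:binary}
\ell(N')=\sum_zc_z\big[\Pr(\hat Y_P=z,Y=z)-\Pr(\hat Y_P=z,Y\ne z)\big]=\sum_zc_z\,(p_z-\eps_P).
\end{equation}
Taking $c_z=b_z$ and using \eqref{eq:proper} gives $\ell(N)\le\eps_O-\eps_O(b_0+b_1)$. Also, $\eps_O=p_0b_0+p_1b_1\le(1-\eps_O)(b_0+b_1)$. Thus $\ell(N)\le g_2(\eps_O)$. This is at most $\Gamma_2(\eps_O)$, because \eqref{eq:proper} implies $\eps_O\le1/2$.

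\medskip\noindent
\textbf{Three or more labels:}
We use properness to charge each term of \eqref{eq:loss} to the entries of a column of $J^a$, and then sum the charges along rows. The row sums are controlled by the following inequality, in which $(s)_+=\max\{s,0\}$.

\begin{lem}\label{lem:row}
Let $k\ge3$, and suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $\alpha=\frac{\theta^2}{k-1}$ and $\beta=1-\frac{2\theta}{k-1}$, where $0\le\theta\le\min\{\sqrt k-1,1\}$;
\item $k\ge4$ and $\alpha=\beta=\frac{k-2}{2(k-1)}$.
\end{enumerate}
If $n_1,\dots,n_{k-1}\ge0$ have sum $b\le1$, then
\begin{equation}\label{eq:row}
\max\{b,\alpha\}(1-b)+\sum_in_i\,(b-\alpha-n_i)_+\ \le\ \alpha(1-b)+\beta b.
\end{equation}
\end{lem}

\begin{proof}
\emph{Case 1: $b\le\alpha$.} The left side equals $\alpha(1-b)$, and $\beta\ge0$.

\emph{Case 2: $b>\alpha$, and $n_i\le b-\alpha$ for all $i$.} The left side equals $b-\alpha b-\sum_in_i^2$, and $\sum_in_i^2\ge b^2/(k-1)$. So the right side minus the left side is at least
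\[
\alpha+(\beta-1)b+\frac{b^2}{k-1}.
\]
This equals $(b-\theta)^2/(k-1)$ under (i), and $(1-b)(k/2-1-b)/(k-1)$ under (ii). Both are nonnegative.

\emph{Case 3: $b>\alpha$, and $n_j>b-\alpha$ for some $j$.} At most $k-2$ of the numbers $n_i$ satisfy $n_i\le b-\alpha$. Their sum $s$ obeys $0\le s\le b-n_j<\alpha$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:row} is at most
\begin{equation}\label{eq:case3}
b(1-b)+(b-\alpha)s-\frac{s^2}{k-2}.
\end{equation}

Under (ii) we have $\alpha\ge1/3$, so $(1+s)/4\le(1+\alpha)/4\le\alpha$. Hence \eqref{eq:case3} is at most
\[
b(1+s-b)-\alpha s\ \le\ \frac{(1+s)^2}4-\alpha s\ \le\ \alpha,
\]
which is the right side of \eqref{eq:row}.

Under (i), put $\nu=\theta/(k-1)$, which is positive because $\alpha>s\ge0$. Then $\alpha=\theta\nu=(k-1)\nu^2$, and $s=\sigma\nu$ for some $\sigma\in[0,\theta)$. The right side of \eqref{eq:row} minus \eqref{eq:case3} equals
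\[
b^2-(2\nu+\alpha+s)\,b+\alpha+\alpha s+\frac{s^2}{k-2}.
\]
As a quadratic in $b$, this has discriminant $\nu^2H$, where
\[
H=(\theta-\sigma)^2+4(\theta+\sigma)-4(k-2)-\frac{4\sigma^2}{k-2}.
\]
It remains to check that $H\le0$. If $k\ge4$, then $0\le\sigma<\theta\le1$ gives
\[
(\theta-\sigma)^2+4(\theta+\sigma)\le5\theta+3\sigma\le8\le4(k-2).
\]
If $k=3$, then $H$ is increasing in $\theta$ for $\theta\ge\sigma$. At the largest allowed value $\theta=\sqrt3-1$, it equals $-(\sqrt3\,\sigma-\sqrt3+1)^2$.
\end{proof}

Fix $(\alpha,\beta)$ as in Lemma~\ref{lem:row}, and define nonnegative numbers
\[
\Lambda_{zz}=\max\{b_z,\alpha\},\qquad\Lambda_{zw}=(b_z-\alpha-N_{zw})_+\quad(w\ne z).
\]
The bracket in \eqref{eq:loss} equals $b_zJ^a_{zw}-\sum_{y\ne z}N_{zy}J^a_{yw}$. If $z=w$, it is at most $\Lambda_{ww}J^a_{ww}$. If $z\ne w$, we keep only the term $y=w$ of the sum and use $J^a_{ww}\ge J^a_{zw}$ twice. The bracket is then at most
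\[
b_zJ^a_{zw}-N_{zw}J^a_{ww}\ \le\ (b_z-N_{zw})J^a_{zw}\ \le\ (\alpha+\Lambda_{zw})J^a_{zw}\ \le\ \Lambda_{ww}J^a_{ww}+\Lambda_{zw}J^a_{zw}.
\]
In both cases it is at most $\sum_y\Lambda_{yw}J^a_{yw}$, which does not depend on $z$. Summing, and applying Lemma~\ref{lem:row} to the off-diagonal entries of each row of $N$, we get
\begin{equation}\label{eq:affine}
\ell(N)\le\sum_yp_y\sum_w\Lambda_{yw}N_{yw}\le\sum_yp_y\big[\alpha(1-b_y)+\beta b_y\big]=\alpha(1-\eps_O)+\beta\eps_O.
\end{equation}

If $\eps_O\le\min\{1-1/\sqrt k,1/2\}$, use (i) with $\theta=\eps_O/(1-\eps_O)$. The right side of \eqref{eq:affine} becomes $g_k(\eps_O)=\Gamma_k(\eps_O)$. For larger $\eps_O$ and $k=3$, use (i) with $\theta=\sqrt3-1$, which gives $\alpha=\beta=2-\sqrt3=\Gamma_3(\eps_O)$. For larger $\eps_O$ and $k\ge4$, use (ii), which gives $\alpha=\beta=\Gamma_k(\eps_O)$. \qed

\section{Proof of Proposition \ref{prop:main}: Lower Bound}\label{app:lower}

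We say that $W$ is proper under a law of $(X,Y)$ if Definition~\ref{def:proper} holds with a single group.

\begin{lem}\label{lem:lower}
Let $W$ be proper under a law $P^0$ of $(X,Y)$ whose label probabilities $\pi_y$ are positive. There are laws $P^\tau$, $0<\tau<1$, with $m$ groups, under which $W$ is proper, whose $(X,Y)$-marginals tend to $P^0$ as $\tau\to0$, and for which
\begin{equation}\label{eq:lower}
\liminf_{\tau\to0}\ \Gap_f(P^\tau,W)\ \ge\ \max_y\pi_y-\max_x\sum_y\pi_yW(y|x).
\end{equation}
If $W$ is strictly proper under $P^0$, it is strictly proper under every $P^\tau$.
\end{lem}

\begin{proof}
Fix any law $\mu$ on $\X$. Give group $1$ probability $\tau$ and conditional law
\[
P^\tau(x,y\mid A=1)=(1-\tau)\,\frac{\mu(x)}k+\tau P^0(x,y).
\]
The other groups share the remaining probability equally, and each has conditional law $P^0$. Under the law $\mu(x)/k$, the probability of $\{Y=y,\hat Y_O=w\}$ does not depend on $y$. So properness and strict properness are inherited from $P^0$.

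Constant post-processors satisfy equalized odds. Hence $D^{\post}_{\max}\le1-\max_y\pi_y+o(1)$.

Now take any pre-processor satisfying equalized odds. Let $h(\cdot|x)\in K$ be the law of its prediction given $X=x$ and $A=1$, and put $q=\sum_x\mu(x)h(\cdot|x)\in K$. For every $y$, the law of $X$ given $Y=y$ and $A=1$ tends to $\mu$. Therefore
\[
\Pr(\hat Y_F=y\mid Y=y)=\Pr(\hat Y_F=y\mid Y=y,A=1)=q_y+o(1),
\]
uniformly over the pre-processor. Its accuracy is thus $\sum_y\pi_yq_y+o(1)$. Since $q\in K$,
\[
D^{\pre}_{\max}\ge1-\max_x\sum_y\pi_yW(y|x)-o(1).
\]
Taking $D=D^{\post}_{\max}$ in the definition of the gap shows that $\Gap_f\ge D^{\pre}_{\max}-D^{\post}_{\max}$, and \eqref{eq:lower} follows.
\end{proof}

We apply the lemma to the following instance, with parameters $0<s\le1/2$ and $0<\theta\le s/(1-s)$. Let $\X=\Y$ and $X=Y$. For $y\ne0$, put
\begin{equation}\label{eq:star}
\pi_0=1-s,\quad\pi_y=\frac s{k-1},\qquad W(0|0)=1-\theta,\quad W(y|0)=\frac\theta{k-1},\quad W(y|y)=1.
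\end{equation}
The only errors are the events $\{Y=0,\hat Y_O=y\}$ with $y\ne0$, and each has probability $(1-s)\theta/(k-1)\le\pi_y$. So $W$ is proper, with error $(1-s)\theta$. If $\theta<s/(1-s)$, it is strictly proper and its error is less than $s$. Since $\pi_0\ge\pi_1$, the maximum over $x$ in \eqref{eq:lower} is attained at $x=0$, and the right side of \eqref{eq:lower} equals
\begin{equation}\label{eq:starvalue}
\theta\Big(1-s-\frac s{k-1}\Big).
\end{equation}
Take $s=\bar\eps$ and $\theta<s/(1-s)$. For small $\tau$, the error of $W$ under $P^\tau$ is less than $\eps$. As $\theta\uparrow s/(1-s)$, the value \eqref{eq:starvalue} tends to $g_k(\bar\eps)=\Gamma_k(\eps)$. This proves (b) for proper and for strictly proper classifiers.

Finally let $k=2$. Then $\theta<\sqrt2-1<1/2$, so under $P^0$ both diagonal entries of the joint law of $(Y,\hat Y_O)$ exceed both off-diagonal entries. In the proof of Lemma~\ref{lem:lower}, choose $\mu(0)=1/(2(1-\theta))$. All four entries then equal $1/4$ under the law $\mu(x)/2$. Hence $W$ is proper under $P^\tau$ in the sense of \cite{KGK}. \qed

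\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

Let $x_z$ maximize $W(z|x)$, and let $N^*$ have rows $N^*_z=W(\cdot|x_z)$. Then $N^*_{zz}=1-\delta_z$. An individual with label $z$ is misclassified by $W$ with probability at least $\delta_z$, so
\[
\kappa:=\sum_zp_z\delta_z\le\eps_O.
\]

\noindent\textbf{(a)} By symmetry, assume $\delta=\delta_1$ and $\delta'=\delta_0$. Note that $1-\delta-\delta'=\max_xW(1|x)-\min_xW(1|x)\ge0$. By \eqref{eq:binary} and $\eps_P\ge\eps_O\ge\kappa$,
\[
\ell(N^*)=\kappa-\eps_P(\delta+\delta')\le\kappa\,(1-\delta-\delta').
\]
By \eqref{eq:proper}, $p_0=1-p_1\ge\eps_O\ge\kappa$. Hence $\kappa=\delta-(\delta-\delta')p_0\le\delta-(\delta-\delta')\kappa$. This gives $\kappa\le\delta/(1+\delta-\delta')$, and the upper bound follows.

For the lower bound we may assume $\delta>0$ and $\delta+\delta'<1$. Otherwise the claimed value is zero, and the supremum is over a nonempty set because every classifier is proper when $Y$ is uniform and independent of $(X,A)$. Let $X=x_Y$, with
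\[
\pi_0=\frac{\delta}{1+\delta-\delta'},\qquad\pi_1=\frac{1-\delta'}{1+\delta-\delta'}.
\]
Then $\pi_0(1-\delta')=\pi_1\delta$ and $\pi_1(1-\delta)>\pi_0\delta'$, so $W$ is proper. Since $\pi_1>\pi_0$, the right side of \eqref{eq:lower} is $\delta(\pi_1-\pi_0)$, which is the claimed value.

\medskip\noindent\textbf{(b)} The channel $N^*$ changes a correct prediction $z$ with probability $\delta_z$. Therefore
\[
\ell(N^*)\le\sum_z\delta_z\Pr(Y=\hat Y_P=z)\le\min\{\kappa,\ \delta(1-\eps_P)\}\le\min\{\eps_O,\ \delta(1-\eps_O)\}\le\frac\delta{1+\delta}.
\]
The lower bound is trivial for $\delta=0$. For $\delta>0$, use \eqref{eq:star} with $\theta=\delta$ and $s=\delta/(1+\delta)$. This classifier has defect $\delta$, and \eqref{eq:starvalue} is the claimed bound.

\medskip\noindent\textbf{(c)} If $\delta=0$, apply (b). Suppose that $\delta>0$, so that $V=\{y:\delta_y>0\}$ is nonempty. Take a law under which $W$ is strictly proper, and pool its groups. The matrix $J=\sum_aJ^a$ satisfies $J_{ww}>J_{yw}$ for $y\ne w$. In particular $J_{yy}>0$, and so $J_{yz}<p_y$ for $z\ne y$. For each $z\notin V$ we can therefore choose a number $\lambda_z$ with
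\[
\max_{y\in V}J_{yz}<\lambda_z<\max_{y\in V}p_y.
\]
Define a measure on $\X\times\Y$ as follows. Keep the masses of all pairs $(x,y)$ with $y\in V$. For each $z\notin V$, replace the pairs with label $z$ by a single mass $\lambda_z$ at $(x_z,z)$. Since $W(z|x_z)=1$, the classifier is strictly proper under this measure. Every label of largest mass lies in $V$.

Pick such a label $y^*$, scale its masses up slightly, and normalize. The classifier stays strictly proper, and $y^*$ becomes the unique most likely label. As $W(y^*|x)<1$ for all $x$, the right side of \eqref{eq:lower} is positive. Hence $G(W)>0$. \qed

\section{Proof of Proposition \ref{prop:oracle}}\label{app:oracle}

If $\rho=0$, then $t\ge0$ forces $\delta=t=0$, and Lemma~\ref{lem:relay} applies with $N=I$. So assume $\rho>0$. Then no $Q^a$ has a zero column.

Let $N^*$ be as in Appendix~\ref{app:fixed}, and write $N^*=I-F$. The rows of $F$ sum to zero and have $\ell_1$ norm at most $2\delta<1$. Hence $N^*$ is invertible, and $Z=(N^*)^{-1}-I=\sum_{j\ge1}F^j$ has zero row sums and satisfies
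\[
\|Z\|\le\frac12\sum_{j\ge1}(2\delta)^j=\frac{\delta}{1-2\delta}.
\]
The matrix $T^a=(1-t)C^aQ^a+tI$ is stochastic, because $0\le t\le1/10$. Now
\[
T^a(N^*)^{-1}-C^aQ^a=t\,(I-C^aQ^a)+T^aZ
\]
has zero row sums and norm at most $t+\delta/(1-2\delta)=r\rho/5$. By Lemma~\ref{lem:ball}, $T^a(N^*)^{-1}\in\R_a$. Lemma~\ref{lem:relay} with $N=N^*$ then gives a pre-processor with confusion matrices $T^a$.

The distortion identity follows from $d(y,y)=0$. Joint convexity and $\fdiv(\ee_y\|\ee_y)=0$ give the bound on discrimination. \qed

\medskip\noindent
\textbf{Proof of \eqref{eq:rho}:}
Put $M^a=C^aQ^a$ and fix $z$. Since $\Pr(\hat Y_P\ne z\mid Y=z)\le\eps_P/p_z$, some group $a'$ has $M^{a'}_{zz}\ge1-\eps_P/p_z$. For every group $a$ we have $p_z|M^a_{zz}-M^{a'}_{zz}|\le\Delta_{TV}(\hat Y_P)$. Finally, $M^a_{zz}=\sum_wC^a_{zw}Q^a_{wz}\le\max_wQ^a_{wz}$. \qed

\medskip\noindent
\textbf{Optimality of the order $r\rho$:}
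In every group, let $X$ be the binary label $Y$ flipped with probability $1/4$. Let $W$ flip $X$ with probability $2s$, where $0<s\le1/4$. Add two inputs of probability zero on which $W$ outputs $0$ and $1$ with certainty, so that $\delta=0$.

Describe a confusion matrix by its false and true positive rates $(\phi,\psi)$. Then $\|\cdot\|$ is the maximum norm, and $\R_a$ is the parallelogram
\[
\psi\le3\phi,\qquad\phi\le3\psi,\qquad1-\phi\le3(1-\psi),\qquad1-\psi\le3(1-\phi).
\]
The classifier is at $(1/4+s,\,3/4-s)$, so $r=s$. Consider the post-processor that keeps the label $1$ with probability $\rho$ and otherwise outputs $0$. Its parameter is $\rho$, and it satisfies $3\phi-\psi=4r\rho$. After mixing with $I$ with weight $t$, this quantity becomes $4r\rho(1-t)-t$. It must be nonnegative in $\R_a$, which forces $t\le4r\rho$. \qed

\section{Proof of Proposition \ref{prop:strict}}\label{app:strict}

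Let $M^a=C^aQ^a$, and let $S_a$ be the set of nonzero columns of $Q^a$. All entries of $C^a$ are at least $r>0$, so every row of $M^a$ has support exactly $S_a$. Since the output is not a function of $A$, some group $a^*$ has $|S_{a^*}|\ge2$. In that group, $M^{a^*}_{yy}<1$ for every $y$.

If $y\in S_a$ and $s>0$ is small, Lemma~\ref{lem:ball} shows that the replacement
\begin{equation}\label{eq:replace}
M^a_y\ \longmapsto\ (1-s)M^a_y+s\,\ee_y
\end{equation}
of a single row keeps the matrix in $\R_a$. There are two cases.

\emph{Some label $y$ belongs to every $S_a$.} Perform \eqref{eq:replace} in all groups with the same $s$. The error strictly decreases in group $a^*$ and does not increase in any other group. By joint convexity, no $\Delta_f$ increases. This case does not use $m=2$.

\emph{$m=2$ and $S_0\cap S_1=\emptyset$.} Perform \eqref{eq:replace} only in group $a^*$, for some $y\in S_{a^*}$. The error strictly decreases. The rows of the two groups have disjoint supports both before and after the change, so every $\Delta_f$ is unchanged.

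In either case, mix the resulting matrices with those of one constant prediction, giving the constant a small weight $\eta>0$. The matrices remain in $\R_a$, and the error remains below $\eps_P$. By joint convexity, the discrimination is at most $(1-\eta)\Delta_f(\hat Y_P)$. Since $\delta=0$, Lemma~\ref{lem:relay} realizes these matrices by a pre-processor. This proves the first assertion.

For (a), apply it to an optimal post-processor at level $D$. Its output is not a function of $A$, because its error is below $D_A$. For (b), apply it to the identity post-processor, which attains $D^{\post}_{\min}$ and has $S_a=\Y$ for all $a$. For (c), apply it to an optimal post-processor satisfying equalized odds. Its sets $S_a$ coincide, and they have at least two elements unless the output is constant. The arguments for (b) and (c) use only the first case, so they hold for every $m$. \qed

\section{The Counterexample of Remark \ref{rem:correction}}\label{app:counter}

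Let $A$ and $Y$ be independent uniform bits and $X=(A,U)$. In group $0$ let $U=Y$, and in group $1$ let $U$ be $Y$ flipped with probability $1/4$. Define
\[
W(1|(0,0))=0.3,\qquad W(1|(0,1))=0.9,\qquad W(1|(1,0))=0.1,\qquad W(1|(1,1))=0.8.
\]
The false and true positive rates are $(0.3,\,0.9)$ in group $0$ and $(0.275,\,0.625)$ in group $1$. Thus $W$ is proper in the sense of \cite{KGK}, and both rates are higher in group $0$. The input $(1,1)$ does not maximize $W(1|\cdot)$, and $\Pr(Y=1\mid X=(1,1),A=1)=3/4$. So all hypotheses of \cite[Prop.~4]{KGK} hold.

By strict properness, the identity is the only post-processor of minimum error. Hence
\[
\Disc^{\post}_{TV}\big(W,D^{\post}_{\min}\big)=\tfrac12(0.025+0.275)=0.15.
\]
In both groups, $U$ is the unique most likely label given $X$. A pre-processor of minimum error must therefore make the classifier output $1$ with probability $0.9$ when $U=1$, and with probability $0.1$ when $U=0$. Its rates are $(0.1,\,0.9)$ in group $0$ and $(0.3,\,0.7)$ in group $1$. Hence
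\[
\Disc^{\pre}_{TV}\big(W,D^{\pre}_{\min}\big)=0.2>0.15.
\]

\end{document}
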